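# Lower Bounds on the Convergence Rate of Multiplier Methods for Problems with Lipschitzian Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**—Equality-constrained problems with Lipschitzian derivatives are considered near a solution satisfying the linear independence constraint qualification and the strong second-order sufficient condition. The known local rates of the multiplier method and of the linearly constrained Lagrangian method are shown to be optimal in the worst case among all methods that solve subproblems of the same kinds, even with unlimited memory and complete local information on the objective function. For augmented Lagrangian subproblems with bounded multiplier estimates, the error is at least a geometric sequence divided by the product of the penalty parameters. For subproblems with linearized constraints, the R-order is at most two. If the constraints are twice continuously differentiable and curved at the solution, a single arbitrarily small perturbation of the objective function enforces these bounds for any given countable set of methods. On a class of scalar problems, the Hestenes–Powell update is shown to have the optimal constant asymptotically as the penalty grows. The optimal orders for smoother problems are also found.

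**Keywords:** augmented Lagrangian, multiplier method, linearized constraints, convergence rate, lower bound, information complexity.

## 1. INTRODUCTION. METHODS WITH UNCONSTRAINED AND LINEARLY CONSTRAINED SUBPROBLEMS

We study the problem

$$f(x)\to\min,\qquad h(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ have locally Lipschitzian derivatives. Put

$$L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle,\qquad L_c(x,\lambda)=L(x,\lambda)+\frac c2\|h(x)\|^2 .$$

Norms of vectors are Euclidean, and $B(x,r)$ is a closed ball. We call $\bar u=(\bar x,\bar\lambda)$ a *regular solution* if $\frac{\partial L}{\partial x}(\bar u)=0$, $h(\bar x)=0$, $\operatorname{rank}h'(\bar x)=l$, and

$$\langle H\xi,\xi\rangle>0\qquad\forall H\in\partial_x\frac{\partial L}{\partial x}(\bar u),\quad\forall\xi\in\ker h'(\bar x)\setminus\{0\}, \tag{1.2}$$

where $\partial_x$ is the Clarke differential in $x$ (see [1]).

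The multiplier method of Hestenes and Powell [2, 3] takes for $x^{k+1}$ a stationary point of $L_{c_k}(\cdot,\lambda^k)$ and sets

$$\lambda^{k+1}=\lambda^k+c_kh(x^{k+1}). \tag{1.3}$$

The linearly constrained Lagrangian method [4, 5] takes a stationary point of the subproblem

$$L_c(x,\lambda^k)\to\min,\qquad h(x^k)+h'(x^k)(x-x^k)=0, \tag{1.4}$$

and adds its Lagrange multiplier to $\lambda^k$.

Izmailov and Kurennoy [6] analyzed both methods under the above smoothness assumptions. Suppose that the iterates $u^k=(x^k,\lambda^k)$ start near a regular solution and that each is chosen near the preceding one. They proved that, for sufficiently large $c_k$, the multiplier method satisfies

$$\|u^{k+1}-\bar u\|\le\frac{\rho}{c_k-\rho}\,\|u^k-\bar u\|, \tag{1.5}$$

where $\rho$ depends on the problem. For the second method with a fixed $c$, they obtained

$$\|u^{k+1}-\bar u\|=O(\|u^k-\bar u\|^2). \tag{1.6}$$

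The regularity assumptions were later weakened (see [7, 8]).

The paper [6] ends by comparing the two ways of obtaining superlinear convergence: unbounded penalties, or constrained subproblems. For smoother problems neither is needed, because Newton-type multiplier updates converge superlinearly with a fixed penalty (see [9]). We show that for problems with Lipschitzian derivatives this alternative is unavoidable, and that neither (1.5) nor (1.6) can be improved in order by a different use of such subproblems. Since the results are lower bounds, it suffices to treat equality constraints.

We use the following class of methods. Fix a closed ball $U\subset\mathbb R^n$. A method knows $h$ completely and learns about $f$ through *queries*. A query specifies an affine subspace $A\subset\mathbb R^n$, whose codimension we denote by $\nu$.

(i) If $\nu<l$, the query also specifies a differentiable function $\varphi$ and a Lipschitz constant $M$ for $\varphi'$ on $U$. The answer consists of all stationary points in $U$ of the problem $f(x)+\varphi(x)\to\min$, $x\in A$, and the germ of $f$ at each of them.

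(ii) If $\nu\ge l$, the answer consists of the germs of $f$ at all points of $A\cap U$.

The germ of $f$ at a point determines its value and all its existing derivatives there. At iteration $k=0,1,\dots$, a *method* outputs an approximation $(x^k,\lambda^k)$ and makes a finite number $m_k\ge1$ of queries. The output and the queries are arbitrary functions of the answers received at the preceding iterations.

Minimization of an augmented Lagrangian, with or without a proximal term, is a query with $\nu=0$. One query with $\nu=l$ solves (1.4) simultaneously for all values of the multiplier and the penalty. Evaluation of derivatives at a point is a query with $\nu=n$. Subproblems with linear inequalities, or with elastic linearized constraints as in [10], reduce to finitely many queries by enumerating the active sets and signs.

Our main result (Theorem 2) concerns a family of problems with regular solutions and curved constraints. For almost every problem in this family, the errors of a method making one query per iteration are bounded below by a positive sequence satisfying

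$$\Delta_{k+1}=\begin{cases}\gamma\Delta_k/(1+M),&\nu<l,\\ \gamma\Delta_k^2,&\nu=l,\\ \gamma\Delta_k,&\nu>l,\end{cases}$$

where $\gamma>0$ does not depend on the method. Thus, when $M$ is bounded, superlinear convergence requires subproblems with exactly $l$ independent linear constraints, and the order is then at most two.

The idea of hiding a solution by modifying a function on nested sets is due to Nemirovsky and Yudin [11]; random strings of such modifications are used in [12]. Upper limits on the order of root-finding methods with memory were established in [13]. The optimal interval method for scalar contractions [14] is the closest predecessor of Theorem 3 below. These works use information at points chosen by the method. With a constant penalty, minimization of $L_c$ evaluates the gradient of a dual function, so they suggest a linear lower bound in that case. Exact lower bounds for gradient and proximal oracles in convex optimization are given in [15, 16], but there the problem and its dimension depend on the number of steps. To our knowledge, no lower bound matching (1.5) for varying penalties, or matching (1.6), has been proved for general methods along an infinite run on one finite-dimensional problem.

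Section 2 contains an abstract lower bound, and Section 3 applies it to (1.1). Sections 4 and 5 deal with the two classical methods.

## 2. ABSTRACT LOWER BOUND FOR ADAPTIVE SCHEMES

Let $\Omega$ be the set of sequences $\omega=(\omega_0,\omega_1,\dots)$ over a finite alphabet, with the uniform product measure $\mathsf P$. A *cylinder of rank* $N$ is a set obtained by fixing the first $N$ symbols. Fix $s\ge1$, $C>0$, and $r_0,\varepsilon,\theta\in(0,1]$, and put

$$r_j=4^{-j}r_0,\qquad r_\infty=0,\qquad\delta_j=\varepsilon r_j^s. \tag{2.1}$$

In this section, a query is an arbitrary mapping $R$ defined on $\Omega$. Its *depth* $J_R(\omega)$ is the least $j$ such that $R$ is constant on the cylinder of rank $j$ containing $\omega$; if there is no such $j$, then $J_R(\omega)=\infty$. A nonincreasing function $\kappa:(0,1]\to[1,\infty)$ is a *gain* of $R$ if

$$\mathsf P\bigl(r_{J_R}\le\zeta\delta_N/\kappa(\delta_N)\bigm|Z\bigr)\le C\zeta^\theta \tag{2.2}$$

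for every $N$, every cylinder $Z$ of rank $N$, and every $\zeta\in(0,1)$.

The depth of a collection of $m$ queries is the largest of their depths. By the union bound, if these queries have gains $\kappa^{(1)},\dots,\kappa^{(m)}$, then the collection has the gain

$$m^{1/\theta}\max_i\kappa^{(i)}. \tag{2.3}$$

An *adaptive scheme* chooses at step $k$ an output $u^k$, a query $R_k$, and a gain $\kappa_k$ of this query, all as functions of $R_0(\omega),\dots,R_{k-1}(\omega)$.

**Theorem 1.** *Let a function $\operatorname{err}(u,\omega)\ge0$ be measurable in $\omega$ and satisfy*

$$\mathsf P\bigl(\operatorname{err}(u,\cdot)\le\zeta\delta_N\bigm|Z\bigr)\le C\zeta^\theta \tag{2.4}$$

*for every output $u$ and all $N,Z,\zeta$ as in* (2.2). *Then there is $\gamma\in(0,1)$, depending only on $C,\theta,s,\varepsilon$, with the following property. For every adaptive scheme and almost every $\omega$, there is $\Delta_0\in(0,1]$ such that $\operatorname{err}(u^k,\omega)\ge\Delta_k$ for all $k$, where*

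$$\Delta_{k+1}=\gamma\left(\frac{\Delta_k}{\kappa_k(\Delta_k)}\right)^s.$$

**Proof.** We construct partitions $\mathcal P_k$ of $\Omega$, up to null sets, into cylinders on which the first $k$ answers are constant. Let $\mathcal P_0=\{\Omega\}$. On a cylinder $Z\in\mathcal P_k$ of rank $N$, the objects $u^k,R_k,\kappa_k$ are fixed. By (2.2), the depth of $R_k$ is finite almost everywhere on $Z$. The cylinders of rank $\max\{N,J_{R_k}(\omega)\}$ containing the points $\omega\in Z$ of finite depth are pairwise disjoint or equal. We include them in $\mathcal P_{k+1}$.

Let $N_k(\omega)$ be the rank of the element of $\mathcal P_k$ containing $\omega$, and put

$$d_k=\delta_{N_k},\qquad a_k=\min\left\{1,\frac{\kappa_k(d_k)\,r_{N_{k+1}}}{d_k}\right\},\qquad b_k=\min\left\{1,\frac{\operatorname{err}(u^k,\omega)}{d_k}\right\}.$$

Then

$$d_{k+1}\ge\varepsilon a_k^s\bigl(d_k/\kappa_k(d_k)\bigr)^s. \tag{2.5}$$

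If $a_k<1$, then $r_{N_{k+1}}<d_k\le r_{N_k}$, so $N_{k+1}=J_{R_k}$. Hence (2.2) gives $\mathsf P(a_k\le\zeta\mid Z)\le C\zeta^\theta$ for $Z\in\mathcal P_k$ and $\zeta\in(0,1)$. Therefore,

$$\mathsf E\bigl(a_k^{-\theta/2}\bigm|Z\bigr)\le1+\int_1^\infty Cy^{-2}\,dy=1+C.$$

By (2.4), the same bound holds for $b_k$. Since $a_0,\dots,a_{k-1}$ are constant on the elements of $\mathcal P_k$, successive conditioning yields

$$\mathsf E\,(a_0\cdots a_{k-1}b_k)^{-\theta/2}\le(1+C)^{k+1}.$$

Put $\beta=(2+2C)^{-2/\theta}$. The series $\sum_k\bigl(\beta^k/(a_0\cdots a_{k-1}b_k)\bigr)^{\theta/2}$ has finite expectation. Thus, for almost every $\omega$, there is $\eta\in(0,1]$ such that

$$a_0\cdots a_{k-1}b_k\ge\eta\beta^k\qquad\forall k. \tag{2.6}$$

Set $\gamma=\varepsilon\beta^s$ and $\Delta_0=\eta^s\delta_0$. We claim that

$$\frac{\Delta_k}{d_k}\le\left(\frac{\eta\beta^k}{a_0\cdots a_{k-1}}\right)^s\le b_k. \tag{2.7}$$

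The second inequality follows from (2.6) and $b_k\le1$. The first holds for $k=0$. If it holds for some $k$, then $\Delta_k\le d_k$, and hence $\kappa_k(\Delta_k)\ge\kappa_k(d_k)$. Now (2.5) gives

$$\frac{\Delta_{k+1}}{d_{k+1}}\le\left(\frac\beta{a_k}\right)^s\left(\frac{\Delta_k}{d_k}\right)^s\le\left(\frac\beta{a_k}\right)^s\frac{\Delta_k}{d_k}.$$

This proves (2.7). Consequently, $\Delta_k\le b_kd_k\le\operatorname{err}(u^k,\omega)$. ∎

To verify (2.2) and (2.4), we use an elementary estimate. Let $\xi_0,\xi_1,\dots$ be independent and uniform on $\{0,1\}$, and let $a>0$, $p\ge1$, $\zeta>0$. For every interval $I$ of length $\zeta a$,

$$\mathsf P\Bigl(a\sum_{i\ge0}4^{-pi}\xi_i\in I\Bigr)\le2\zeta^{1/(2p)}. \tag{2.8}$$

Indeed, assume that $\zeta<1$, and let $j$ be the largest integer with $4^{-pj}\ge\zeta$. Two sequences that first differ at an index $i<j$ give sums at a distance of at least $\frac23a4^{-pi}>\zeta a$. So the event in (2.8) determines the first $j$ digits, and its probability is at most $2^{-j}\le2\zeta^{1/(2p)}$.

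## 3. LOWER BOUND FOR EQUALITY-CONSTRAINED PROBLEMS

Let $1\le l<n$, let $f_0$ have a locally Lipschitzian derivative, and let $h$ be twice continuously differentiable. Let $(x_*,\lambda_*)$ be a regular solution of (1.1) with $f=f_0$, and let $U$ be centered at $x_*$. We assume that the constraints are curved at this point:

$$h''(x_*)[\xi,\xi]\ne0\quad\text{for some }\xi\in\ker h'(x_*). \tag{3.1}$$

For example, one can take $n=2$, $f_0(x)=\|x\|^2/2$, $h(x)=x_2-x_1^2$, and $(x_*,\lambda_*)=0$.

For $s\ge1$, let $\mathcal H^s$ be the Hölder space of functions whose derivative of order $\lceil s\rceil$ is Hölder continuous with exponent $s+1-\lceil s\rceil$. Thus $\mathcal H^1=C^{1,1}$ and $\mathcal H^2=C^{2,1}$. The setting of [6] corresponds to $s=1$.

Fix $r_0\le1$ and $\sigma>0$ such that $B(x_*,r_0)\subset U$ and the $l$ singular values of $h'(x)$ are at least $\sigma$ on $B(x_*,r_0)$. The number $\varepsilon$ in (2.1) will be sufficiently small. The constants in $O(\cdot)$ below do not depend on $\varepsilon$, $\omega$, $j$, $N$, or the query.

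By the implicit function theorem, the feasible set near $x_*$ has a $C^2$ parametrization $X(t)$, $t\in\mathbb R^{n-l}$, with $X(0)=x_*$. We denote its partial derivatives by subscripts. Choose it so that $X_1(0)=\xi,X_2(0),\dots,X_{n-l}(0)$ form a basis of $\ker h'(x_*)$. Differentiating $h(X(t))=0$ twice gives $h'(x_*)X_{11}(0)=-h''(x_*)[\xi,\xi]\ne0$. Hence the vectors

$$X_1(0),\ \dots,\ X_{n-l}(0),\ X_{11}(0) \tag{3.2}$$

are linearly independent.

Take the alphabet $\{0,1\}^n$. Define $(t_j,\mu_j)\in\mathbb R^{n-l}\times\mathbb R^l$ and $z_j,v_j\in\mathbb R^n$ by

$$(t_j,\mu_j)=(0,\lambda_*)+\sum_{i<j}\delta_i\omega_i,\qquad z_j=X(t_j),\qquad v_j=-f_0'(z_j)-h'(z_j)^{\mathrm T}\mu_j.$$

Denote the limits of $t_j,\mu_j,z_j$ by $\bar t,\bar\lambda,\bar x$. All $t_j$ lie in the cube $Q=[0,2\delta_0]^{n-l}$. Moreover, $v_0=0$ and

$$\|z_{j+1}-z_j\|+\|v_{j+1}-v_j\|=O(\delta_j).$$

For small $\varepsilon$, the balls $B_j=B(z_j,r_j)$ therefore satisfy $B_{j+1}\subset B(z_j,3r_j/8)$. They all contain $\bar x$.

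Let $\chi$ be an infinitely differentiable function that equals $1$ on $B(0,1/2)$ and is supported in the open unit ball. Put

$$g_j(x)=\chi\Bigl(\frac{x-z_j}{r_j}\Bigr)\langle v_{j+1}-v_j,\,x-z_j\rangle,\qquad f_\omega=f_0+\sum_{j\ge0}g_j. \tag{3.3}$$

The first $j$ symbols of $\omega$ determine both $B_j$ and the restriction of $f_\omega$ to the complement of $B_j$.

We first check smoothness. The $i$th derivative of $g_j$ is $O(\varepsilon r_j^{s+1-i})$, so the series converges in $C^{\lceil s\rceil}$. For $i\ge2$, this derivative vanishes outside the shell $B_j\setminus B(z_j,r_j/2)$, and these shells are pairwise disjoint. Hence the partial sums have second derivatives of size $O(\varepsilon)$, and $(f_\omega-f_0)'$ has Lipschitz constant $O(\varepsilon)$. If $s>1$, the bounds for $i=\lceil s\rceil$ and $i=\lceil s\rceil+1$ show that each $g_j$ has norm $O(\varepsilon)$ in $\mathcal H^s$. At any pair of points, at most two of the $g_j$ have a nonzero derivative of order $\lceil s\rceil$. Thus $\|f_\omega-f_0\|_{\mathcal H^s}=O(\varepsilon)$ for every $s\ge1$.

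Next, $g_j'(\bar x)=v_{j+1}-v_j$ for all $j$, whence

$$f_\omega'(\bar x)=-h'(\bar x)^{\mathrm T}\bar\lambda,\qquad h(\bar x)=0. \tag{3.4}$$

The gradient in $x$ of the new Lagrangian at $\bar\lambda$ differs from that of the original one at $\lambda_*$ by a mapping with Lipschitz constant $O(\varepsilon)$ on $B_0$. Also, $\|\bar x-x_*\|=O(\varepsilon)$. By the upper semicontinuity of the Clarke differential, (1.2) persists. So $(\bar x,\bar\lambda)$ is a regular solution for every $\omega$ if $\varepsilon$ is small.

We now find gains, with $\theta=1/(4s)$, for the queries of Section 1 applied to $f_\omega$. Each such query $R$ returns the points $x$ for which $(x,f_\omega'(x))$ belongs to a fixed set $G\subset(A\cap U)\times\mathbb R^n$, together with the germs at these points. Let $V$ be the linear subspace parallel to $A$. In case (i), $G$ consists of the pairs $(x,w)$ with $w+\varphi'(x)\perp V$. In case (ii), $G=(A\cap U)\times\mathbb R^n$. Put

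$$D(\omega)=\operatorname{dist}\bigl((\bar x,f_\omega'(\bar x)),\,G\bigr).$$

Suppose that $\tilde\omega$ has the same first $j$ symbols as $\omega$. The gradients of $f_\omega$ and $f_{\tilde\omega}$ agree on the boundary of $B_j$ and are uniformly Lipschitzian on $B_0$. Hence there is a constant $K$ such that

$$\|(x,f_{\tilde\omega}'(x))-(\bar x,f_\omega'(\bar x))\|\le Kr_j\qquad\forall x\in B_j.$$

If $D(\omega)>Kr_j$, the answer contains no point of $B_j$ for any such $\tilde\omega$. It is then the same for all of them, so $J_R(\omega)\le j$. Consequently, $D\le4Kr_{J_R}$ whenever $J_R\ge1$. The event in (2.2) implies $J_R>N$. To obtain (2.2) with a suitable $C$, it therefore suffices to prove that

$$\mathsf P\bigl(D\le\zeta\delta_N/\kappa(\delta_N)\bigm|Z\bigr)=O(\zeta^\theta). \tag{3.5}$$

We may assume that $\zeta<1$. Conditionally on $Z$, the coordinates of $(\bar t,\bar\lambda)$ are independent, and (2.8) applies to each of them with $a=\delta_N$ and $p=s$.

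*The case $\nu<l$.* Take $\kappa\equiv1+M$ and fix $\bar t$. Since $\dim V+l>n$, there is a unit vector $e\in V\cap\operatorname{im}h'(\bar x)^{\mathrm T}$. It satisfies $\|h'(\bar x)e\|\ge\sigma$. By (3.4) and the definition of $G$,

$$\bigl|\langle h'(\bar x)e,\bar\lambda\rangle-\langle e,\varphi'(\bar x)\rangle\bigr|\le(1+M)D.$$

Choose a coordinate of $h'(\bar x)e$ of modulus at least $\sigma/\sqrt l$, and fix all the other coordinates of $\bar\lambda$. The event in (3.5) confines the remaining coordinate to an interval of length $O(\zeta\delta_N)$. Now (2.8) and Fubini's theorem give (3.5).

*The case $\nu>l$.* Take $\kappa\equiv1$. Since $\dim V<n-l$, there is a unit vector $e\in\ker h'(x_*)$ orthogonal to $V$. Fix $x_A\in A$ and put $y(t)=\langle e,X(t)-x_A\rangle$. Then

$$|y(\bar t)|\le\operatorname{dist}(\bar x,A)\le D.$$

The function $\max_i|\langle\cdot,X_i(0)\rangle|$ is a norm on $\ker h'(x_*)$. After decreasing $\sigma$ and $\varepsilon$ independently of $e$, we can thus find $i$ such that $|\partial y/\partial t_i|\ge\sigma$ throughout $Q$. With the other coordinates fixed, the inequality $|y(\bar t)|\le\zeta\delta_N$ confines $\bar t_i$ to an interval of length $2\zeta\delta_N/\sigma$. This proves (3.5), even with $\operatorname{dist}(\bar x,A)$ in place of $D$.

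*The case $\nu=l$.* Take $\kappa(\Delta)=1/\Delta$. The span of the vectors (3.2) has dimension greater than $\dim V$, so it contains a unit vector $e\perp V$. Define $y$ as above. The same norm argument, applied to (3.2), shows that either $|\partial y/\partial t_i|\ge\sigma$ throughout $Q$ for some $i$, or $|\partial^2y/\partial t_1^2|\ge\sigma$ throughout $Q$.

The first alternative is treated as before, since $\delta_N^2\le\delta_N$. In the second, fix all coordinates except $t_1$. Then $y$ has at most two intervals of monotonicity. On each of them, its values at two points a distance $d$ apart differ by at least $\sigma d^2/2$. So the inequality $|y(\bar t)|\le\zeta\delta_N^2$ confines $\bar t_1$ to at most two intervals of length $2\delta_N\sqrt{\zeta/\sigma}$. By (2.8), its probability is $O(\zeta^{1/(4s)})$, as required.

Finally, let $\operatorname{err}((x,\lambda),\omega)=\min\{\|x-\bar x\|,\|\lambda-\bar\lambda\|\}$. Condition (2.4) follows from the case $\nu>l$ with $A=\{x\}$ and from (2.8) applied to one coordinate of $\bar\lambda$. Theorem 1 and (2.3) now yield our main result.

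**Theorem 2.** *Let $1\le l<n$ and $s\ge1$. Let $f_0$ have a locally Lipschitzian derivative, let $h$ be twice continuously differentiable, and let $(x_*,\lambda_*)$ be a regular solution of* (1.1) *with $f=f_0$ satisfying* (3.1). *Let the ball $U$ be centered at $x_*$. Then, for every sufficiently small $\varepsilon>0$, the functions* (3.3) *have the following properties.*

(1) *Each $f_\omega$ coincides with $f_0$ outside $U$, and $\|f_\omega-f_0\|_{\mathcal H^s}=O(\varepsilon)$. Problem* (1.1) *with $f=f_\omega$ has a regular solution $(\bar x,\bar\lambda)$ within $O(\varepsilon)$ of $(x_*,\lambda_*)$.*

(2) *There is $\gamma\in(0,1)$ such that, for every method and almost every $\omega$, one can find $\Delta_0\in(0,1]$ for which*

$$\min\{\|x^k-\bar x\|,\|\lambda^k-\bar\lambda\|\}\ge\Delta_k,\qquad\Delta_{k+1}=\gamma\left(\frac{\Delta_k}{m_k^{4s}\kappa_k}\right)^s,\qquad k=0,1,\dots \tag{3.6}$$

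*Here $\kappa_k$ is the maximum, over the queries made at iteration $k$, of the number equal to $1+M$ if $\nu<l$, to $1/\Delta_k$ if $\nu=l$, and to $1$ if $\nu>l$.*

A countable union of null sets is null. Hence a single function $f_\omega$ serves for any given countable set of methods. For example, it serves for all methods defined by finite programs in a fixed language and started from points with rational coordinates, however close to the solution. In the planar example above, this function is strongly convex and the feasible set is a parabola.

## 4. OPTIMALITY OF THE MULTIPLIER METHOD

Let $s=1$. Suppose that iteration $k$ solves one subproblem with the objective function $L_{c_k}(\cdot,\lambda^k)$ and fewer than $l$ linear equality constraints, possibly none. The rules for choosing $\lambda^k$ and $c_k\ge0$ are arbitrary. If $\{\lambda^k\}$ is bounded, one can take $M=O(1+c_k)$. For almost every problem of Theorem 2, we then have

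$$\min\{\|x^k-\bar x\|,\|\lambda^k-\bar\lambda\|\}\ge\Delta_0\prod_{i<k}\frac{\gamma_1}{1+c_i} \tag{4.1}$$

with some $\Delta_0,\gamma_1>0$. This matches (1.5) up to a constant factor per iteration. In particular, R-superlinear convergence requires the geometric means of $1+c_0,\dots,1+c_k$ to tend to infinity.

A separate construction identifies the constant. Consider the scalar problems

$$f(x)\to\min,\qquad x=0, \tag{4.2}$$

in which $f'$ has Lipschitz constant $\rho>0$ on $\mathbb R$ and $|f'(0)|\le\rho$. Here $\bar x=0$ and $\bar\lambda=-f'(0)$. For $c_k>\rho$, the point $x^{k+1}$ is the unique zero of the increasing function $f'(x)+\lambda^k+c_kx$. Hence

$$|\lambda^k-\bar\lambda|\ge(c_k-\rho)|x^{k+1}|. \tag{4.3}$$

The update (1.3) gives $\lambda^{k+1}=-f'(x^{k+1})$, so $|\lambda^{k+1}-\bar\lambda|\le\rho|x^{k+1}|$. Starting from $\lambda^0=0$, it therefore guarantees that

$$\max\left\{|x^k|,\frac{|\lambda^k-\bar\lambda|}\rho\right\}\le\prod_{i<k}\frac\rho{c_i-\rho},\qquad k\ge1. \tag{4.4}$$

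Now take any deterministic rule that chooses $\lambda^k$ and $c_k>\rho$ from $x^1,\dots,x^k$ and the germs of $f$ at these points. We construct a function $f$ on which this rule does little better than (4.4). Dividing $f,\lambda^k,c_k$ by $\rho$, we may assume that $\rho=1$.

Encode the tangent line of $f$ at $x$ by $T(x)=(f(x)-xf'(x),\,f'(x))$. Then $T'(x)=(-x,1)f''(x)$ almost everywhere. Define the convex, compact, centrally symmetric sets

$$W(a,b)=\left\{\int_a^b(-x,1)\,\phi(x)\,dx\ \Bigm|\ \phi\text{ is measurable},\ |\phi|\le1\right\}.$$

Prescribed values $T(a)$ and $T(b)$ can be joined by a function whose derivative has Lipschitz constant $1$ if and only if $T(b)-T(a)\in W(a,b)$. If $a$ lies between $0$ and $b$, then $W(0,b)=W(0,a)+W(a,b)$. Comparing support functions, we see that the joining is then possible whenever

$$T(a)+W(0,a)\subset T(b)+W(0,b). \tag{4.5}$$

For $\tau\in(0,1/3]$, put $Y(\tau)=\sqrt{(1-\tau)^2-4\tau^2}$.

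**Lemma.** *Let $z\ne0$, $|\tilde z|=\tau|z|$ with $\tau\in(0,1/3]$, and $\alpha=\pm1$. Then there is $w\in\mathbb R^2$ such that $w_2=\alpha Y(\tau)|z|$ and $w+W(0,\tilde z)\subset W(0,z)$.*

**Proof.** By scaling and central symmetry, it suffices to take $z=1$ and $\alpha=1$. Write $Y=Y(\tau)$ and note that $Y\le1-\tau$. If $\tilde z=\tau$, any $w\in W(\tau,1)$ with $w_2=Y$ will do.

If $\tilde z=-\tau$, put $y_0=(1+\tau)/2$ and $w=(-Yy_0,Y)$. In terms of support functions in the directions $\pm(1,y)$, the required inclusion is

$$Y|y-y_0|\le S(y):=\int_0^1|y-x|\,dx-\int_{-\tau}^0|y-x|\,dx\qquad\forall y\in\mathbb R.$$

For $y\in[0,1]$, we have $S(y)=(y-y_0)^2+Y^2/4$, so the inequality holds. It extends to the remaining $y$, because $S'(y)=1-\tau\ge Y$ for $y\ge1$ and $S'(y)\le\tau-1\le-Y$ for $y\le0$. ∎

We define $f$ from the outside inward. Before step $k$, there are points $z_k,z_k'$ of opposite signs such that $f$ is defined outside the open interval between them. Its derivative has Lipschitz constant $1$ on both half-lines, and

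$$T(z_k)+W(0,z_k)\subset T(z_k')+W(0,z_k'). \tag{4.6}$$

Projecting onto the second coordinate shows that $|z_k|\le|z_k'|$. Initially, take $z_0=1$, $z_0'=-3$, and $f=0$ on both half-lines. Then (4.6) is the case $\tau=1/3$ of the lemma, in which $w=0$.

Fix $\eta\in(0,1)$. When the rule produces $\lambda^k$ and $c_k>1$, put

$$\tau_k=\frac{1-\eta2^{-k-1}}{1+\sqrt{c_k^2+4}}.$$

Then $\tau_k<1/3$ and $Y(\tau_k)>c_k\tau_k$. Choose $\alpha=\pm1$ so that $\alpha(\lambda^k+f'(z_k))\ge0$, and set

$$z_{k+1}=-\alpha\tau_k|z_k|,\qquad T(z_{k+1})=T(z_k)+w,$$

where $w$ is given by the lemma for $z=z_k$ and $\tilde z=z_{k+1}$.

By (4.6), inclusion (4.5) holds with $a=z_{k+1}$ for both $b=z_k$ and $b=z_k'$. Extend $f$ to $z_{k+1}$ from whichever of these two points lies on the same side of zero, and call the other one $z_{k+1}'$. This preserves (4.6). Moreover,

$$\alpha\bigl(f'(z_{k+1})+\lambda^k+c_kz_{k+1}\bigr)\ge\bigl(Y(\tau_k)-c_k\tau_k\bigr)|z_k|>0.$$

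Hence $x^{k+1}$ lies strictly beyond $z_{k+1}$, inside a half-line on which $f$ is already defined. Later steps affect neither this point nor the germ of $f$ at it, and

$$|x^{k+1}|>|z_{k+1}|=\tau_0\cdots\tau_k.$$

The compact sets $T(z_k)+W(0,z_k)$ are nested and shrink to a point, which we take as $T(0)$. On a side of zero containing infinitely many $z_k$, the function $T$ tends to this value. On a side containing finitely many, (4.6) allows us to join the last endpoint to $T(0)$. The resulting $f'$ has Lipschitz constant $1$ on $\mathbb R$, and $|f'(0)|\le1$ because $f'(1)=0$. Since $\prod_k(1-\eta2^{-k-1})\ge1-\eta$, we have proved the following theorem.

**Theorem 3.** *Let $\rho>0$ and $\eta\in(0,1)$. For every deterministic rule choosing $\lambda^k$ and $c_k>\rho$ from the preceding primal iterates and the germs of $f$ at them, there is a problem of the class* (4.2) *such that, for all $k\ge0$,*

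$$\frac{|\lambda^k-\bar\lambda|}{c_k-\rho}\ge|x^{k+1}-\bar x|\ge(1-\eta)\prod_{i\le k}\frac{\rho}{\rho+\sqrt{c_i^2+4\rho^2}}. \tag{4.7}$$

The ratio of the corresponding factors in (4.4) and (4.7) is $1+O(\rho/c_i)$ as $c_i\to\infty$. In particular, suppose that $\sum_i1/c_i<\infty$, as for geometrically growing penalties. Then no rule improves on the guarantee (4.4) of the Hestenes–Powell update by more than a constant factor over the entire run.

## 5. OPTIMALITY OF THE LINEARLY CONSTRAINED LAGRANGIAN METHOD

We return to Theorem 2. Let $M_k$ be the largest constant $M$ among the queries with $\nu<l$ at iteration $k$, and let $M_k=0$ if there are none. Put

$$\Lambda_k=\ln\bigl(m_k(1+M_k)\bigr).$$

We always have $\kappa_k\le(1+M_k)/\Delta_k$. If no query has $\nu=l$, then $\kappa_k\le1+M_k$. Thus (3.6) implies that

$$\ln\frac1{\Delta_{k+1}}\le p\ln\frac1{\Delta_k}+\ln\frac1\gamma+4s^2\Lambda_k,$$

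with $p=2s$ in general and with $p=s$ in the latter case. Suppose that $p>1$ and $\sum_kp^{-k}\Lambda_k<\infty$. Dividing by $p^{k+1}$ and summing, we find that the sequence $p^{-k}\ln(1/\Delta_k)$ is bounded.

These orders are attained. For $s=1$, this is (1.6). Let $s>1$, and let $f_0$ and $h$ be infinitely differentiable. The mapping $\Phi(u)=\bigl(\frac{\partial L}{\partial x}(u),h(x)\bigr)$ then has a nonsingular derivative at $\bar u$. Its Taylor polynomial $P_{\tilde u}$ of degree $\lceil s\rceil-1$ at $\tilde u=(\tilde x,\tilde\lambda)$ can be computed from the germ of $f_\omega$ at $\tilde x$. We have $\|P_{\tilde u}(\bar u)\|=O(\|\tilde u-\bar u\|^s)$, and $P_{\tilde u}'(u)\to\Phi'(\bar u)$ as $u,\tilde u\to\bar u$. By the contraction principle, $P_{\tilde u}$ has a unique zero near $\bar u$, at a distance $O(\|\tilde u-\bar u\|^s)$ from it.

Passing to this zero after each subproblem requires no further query. By (1.5) and (1.6), it gives order $s$ for the multiplier method with a large fixed penalty and order $2s$ for method (1.4). This proves the next theorem.

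**Theorem 4.** *Under the assumptions of Theorem* 2, *the following assertions hold for every method and almost every $\omega$.*

(1) *If $\sum_k(2s)^{-k}\Lambda_k<\infty$, then there is $q>0$ such that*

$$\min\{\|x^k-\bar x\|,\|\lambda^k-\bar\lambda\|\}\ge q^{(2s)^k}\qquad\forall k.$$

(2) *If $s>1$, no query has $\nu=l$, and $\sum_ks^{-k}\Lambda_k<\infty$, then the same bound holds with $s^k$ in place of $(2s)^k$.*

*For $s=1$, the order $2$ is attained locally by method* (1.4). *If $s>1$ and $f_0,h$ are infinitely differentiable, the orders $2s$ and $s$ are attained locally by methods of the respective kinds with $m_k=1$ and bounded $M_k$.*

Assertion (1) places no restriction on the objective functions of subproblems with $l$ independent linear equality constraints. For $s=1$, it also remains true if the method makes $n_k$ additional adaptive evaluations of $f$ and its derivatives after the $k$th subproblem, provided that $\sum_k2^{-k}n_k<\infty$. Indeed, by (3.6), these evaluations only multiply the lower bound by $\gamma^{n_k}$.

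Since Theorem 4 relies on curvature, one might try to exceed order two by replacing the linearized constraints with a curved model. This also fails when $h$ has only a Lipschitzian derivative and, like $f$, must be learned from the queries.

To see this, let $n=2$ and $l=s=r_0=1$. A query now specifies the graph $\Gamma=\{x\mid x_2=\psi(x_1)\}$ of an arbitrary function $\psi$ with Lipschitz constant $1$. The answer consists of the germs of $f$ and $h$ at all points of $\Gamma$. Take the alphabet $\{0,1\}^3$ and put

$$z_j=\sum_{i<j}(\delta_i\omega_{i1},\ \delta_ir_i\omega_{i2}),\qquad\mu_j=\sum_{i<j}\delta_i\omega_{i3},\qquad v_j=-z_j-(0,\mu_j).$$

Define $f_\omega$ by (3.3) with $f_0(x)=\|x\|^2/2$, and let

$$h_\omega(x)=x_2-\sum_{j\ge0}\delta_jr_j\omega_{j2}\,\chi\Bigl(\frac{x-z_j}{r_j}\Bigr).$$

As in Section 3, the shells are disjoint, so $(f_\omega-f_0)'$ and $h_\omega'$ have Lipschitz constants $O(\varepsilon)$. At the limit $(\bar x,\bar\lambda)$ of $(z_j,\mu_j)$, we have

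$$h_\omega(\bar x)=0,\qquad h_\omega'(\bar x)=(0,1),\qquad f_\omega'(\bar x)=(0,-\bar\lambda).$$

For small $\varepsilon$, this is a regular solution. The linearized constraints have slopes $O(\varepsilon)$, so (1.4) is an admissible subproblem.

If $\operatorname{dist}(\bar x,\Gamma)>2r_j$, then $\Gamma$ misses $B_j$, and the first $j$ symbols determine the answer. Hence, whenever $J_R\ge1$,

$$|\bar x_2-\psi(\bar x_1)|\le2\operatorname{dist}(\bar x,\Gamma)\le16r_{J_R}.$$

Conditionally on a cylinder of rank $N$ and on $\bar x_1$, estimate (2.8) applies to $\bar x_2$ with $p=2$ and $a=\varepsilon r_N^2\ge\delta_N^2$. Therefore, every such query has the gain $\kappa(\Delta)=1/\Delta$ with $\theta=1/4$. Condition (2.4) follows from (2.8) applied to $\bar x_1$ and $\bar\lambda$. Theorem 1 gives $\Delta_{k+1}=\gamma\Delta_k^2$, and hence the last result.

**Theorem 5.** *For small $\varepsilon>0$, the planar problems with the data $(f_\omega,h_\omega)$ have Lipschitzian derivatives and regular solutions. Suppose that a method learns about the data only through their germs along one adaptively chosen graph $x_2=\psi(x_1)$ per iteration, where $\psi$ has Lipschitz constant $1$. Then, for almost every $\omega$, there is $q>0$ such that*

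$$\min\{\|x^k-\bar x\|,\|\lambda^k-\bar\lambda\|\}\ge q^{2^k}\qquad\forall k.$$

We end with the scope of these bounds. They are worst-case statements, obtained from functions that change on every scale near the solution. They do not exclude faster convergence for problems with more structure, such as piecewise smoothness. Nor do they cover unconstrained subproblems with nonsmooth penalties or with $f'$ in the objective function. Within the class of methods considered, any Hölder continuity of the second derivatives allows the rates (1.5) and (1.6) to be improved, whereas for Lipschitzian first derivatives both are optimal.
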